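# Multi-Modal Generators with Few Gaussian Clusters: A Universal Approximation Theorem with the Optimal Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandeva and Schubert showed that a neural network can map $K$ disjoint annuli, one for each cluster of a Gaussian mixture, close to $K$ data manifolds in Hausdorff distance. Their theorem requires one cluster per manifold and a known data dimension, and it does not control the steepness of the generator. We strengthen it for the same class of activations. In any latent dimension $k$, with any number $M\le K/2$ of clusters, each manifold can be approximated on a latent set of probability at least $\alpha/K$, by a generator whose Lipschitz constant is of order
$$\frac{\Delta}{\log(1/\alpha)}\sqrt{\frac k2\Big((K/M)^{2/k}-1\Big)}.$$
Here $\Delta$ measures the distance between the manifolds, and $\alpha$ is bounded away from zero. For equidistant manifolds we prove a matching lower bound, and both leading constants tend to one as $k$ and $K/M$ grow, at any relative speed. The proof also determines the asymptotically least Gaussian perimeter of a partition of $\mathbb R^k$ into arbitrarily many cells of equal mass.

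## 1 Introduction

A generative adversarial network (Goodfellow et al. 2014) produces data by applying a continuous map to Gaussian noise. Many data sets consist of several separated manifolds. A generator that serves two of them from one Gaussian must cross the gap between them, so it is either steep or produces many samples inside the gap.

Pandeva and Schubert (2019) address this problem with a Gaussian mixture in the latent space. Their Theorem 1 concerns $K$ disjoint compact connected $d$-manifolds $\mathcal X_i\subset\mathbb R^p$ and any bounded, continuous, nonconstant activation. For each $\epsilon>0$ it provides a network $G$ and disjoint annuli $S_i\subset\mathbb R^{d+1}$ with $d_H(G(S_i),\mathcal X_i)<\epsilon$. Each annulus surrounds its own cluster. In practice $d$ is unknown, and the modes may far outnumber the clusters.

In this paper we keep the Hausdorff conclusion, free the latent dimension and the number of clusters, and add guarantees on the mass of each $S_i$ and on the Lipschitz constant. The trade-off is governed by
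$$\Gamma(k,N)=\sqrt{\tfrac k2\,(N^{2/k}-1)},$$
where $N=K/M$ is the number of modes per cluster. Theorem 1 constructs the generator. Theorem 2 shows that no map, neural or not, does essentially better on equidistant modes.

## 2 Related Work

Hausdorff universality goes back to Khrulkov and Oseledets (2019), who also treat several manifolds by discarding a small part of a latent cube. Dahal et al. (2022) bound the network size needed for distributions on manifolds. Yang, Li, and Wang (2022) and Wang et al. (2025) show that one latent dimension suffices for approximation in Wasserstein distance. We borrow from them the idea of tracing a manifold by a curve. These works do not determine how steep a generator must be to separate many modes.

The closest results concern a single Gaussian and a $\Lambda$-Lipschitz generator. Using Gaussian isoperimetry, Tanielian et al. (2020) bound the fraction of valid samples by a quantity with leading exponent $-(\Delta/\Lambda)\sqrt{(\log K)/2}$. Salmona et al. (2022) derive related lower bounds on $\Lambda$. Issenhuth et al. (2023) introduced the multi-bubble theorem of Milman and Neeman (2022) to this problem. For $K\le k+1$ and large $\Lambda$, they obtain upper and lower bounds of order $\sqrt{\log K}/\Lambda$ on the lost mass, with different constants. Our bounds remove the restriction $K\le k+1$, cover mixtures, and identify the exponent together with its constant. To our knowledge, this constant was not known before for a fixed fraction of valid samples.

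Our construction uses the Poisson functional representation of Li and El Gamal (2018). Related random partitions appear in Kindler et al. (2008) and Miller, Peng, and Xu (2013). Our lower bound follows Cordero-Erausquin's (2002) transport proof of Talagrand's inequality, but keeps the singular term discarded there. It also uses rearrangement in the manner of Szarek and Voiculescu (2000).

## 3 Generators with a Gaussian Mixture Latent Space

Let $\mathcal X_1,\dots,\mathcal X_K\subset\mathbb R^p$, $K\ge2$, be disjoint, nonempty, compact and connected. They may be manifolds of any dimensions. Put
$$\Delta_-=\min_{i\ne j}\operatorname{dist}(\mathcal X_i,\mathcal X_j),\qquad 
\Delta_+=\min_{a_1\in\mathcal X_1,\dots,a_K\in\mathcal X_K}\ \max_{i,j}|a_i-a_j|.$$

The latent law $\nu$ is a mixture of $M$ nondegenerate Gaussians on $\mathbb R^k$ with covariances at most $\mathbb I_k$. This bound fixes the latent scale. We seek disjoint compact sets $S_1,\dots,S_K$ and a generator $G:\mathbb R^k\to\mathbb R^p$ with three properties:

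- **(H)** $d_H(G(S_i),\mathcal X_i)<\epsilon$ for all $i$, where $d_H$ is the Hausdorff distance.
- **(M)** $\nu(S_i)\ge\alpha/K$ for all $i$.
- **(L)** $|G(z)-G(z')|\le\Lambda|z-z'|+\epsilon$ on a ball containing all $S_i$.

The additive $\epsilon$ in (L) accommodates activations that are merely continuous.

We write $\gamma$ for the standard Gaussian measure and for its density. Sets are *$\delta$-separated* if their pairwise distances are at least $\delta$. For $N>1$ let
$$m=m(k,N)=\min\{k,\log N\}.$$
We have $\Gamma(k,N)^2\ge\log N$, and $\Gamma(k,N)^2\ge\frac38N^{2/k}$ if $N\ge2$. Since $(1-e^{-y})/y$ decreases, for $x\ge0$ we also have
$$\frac{\Gamma(k,Ne^x)^2}{\Gamma(k,N)^2}\le\Big(1+\frac{x}{\log N}\Big)e^{2x/k}\le e^{3x/m}.\tag{1}$$

Throughout, $\alpha_0\in(0,1)$ is fixed. Constants $C$ depend only on $\alpha_0$, and constants $c>0$ are absolute.

## 4 Multi-Modal Generators with Few Clusters

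### 4.1 Universal Approximation Theorem

We first divide one Gaussian into many separated sets while losing little mass.

**Lemma 1.** *Let $N>1$, $D=N^{-2/k}$, $\delta>0$ and $t=\delta\,\Gamma(k,N)$. There is a random partition of $\mathbb R^k$, up to a null set, into countably many cells with the following properties.*

*(a) For each $x$, the ball $B(x,\delta/2)$ lies in one cell with probability at least $e^{-t-t^2/(2k)}\ge1-t$.*

*(b) For each $x$, the points $x$ and $x-\delta e_1$ lie in one cell with probability at least $1-2t/\sqrt k$.*

*(c) Let $\log N=h+2y$ with $h,y>0$, and let $0<\lambda\le\frac12$. The cells of mass greater than $e^{-h}$ have expected total mass at most $e^{-y}+e^{-\lambda y+\lambda^2k(1-D)}$.*

*Proof.* Let $Q=\mathcal N(0,(1-D)\mathbb I_k)$, and let $f(x,v)$ be the density of $\mathcal N(v,D\mathbb I_k)$ with respect to $\gamma$. Then
$$Q_x(dv):=f(x,v)\,Q(dv)=\mathcal N\big((1-D)x,\;D(1-D)\mathbb I_k\big).$$
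Take a Poisson process of points $(v,r)$ with intensity $Q(dv)\,dr$ on $\mathbb R^k\times(0,\infty)$. Assign $x$ to the point that uniquely minimizes $r/f(x,v)$. For fixed $x$, the pairs $(v,s)=(v,r/f(x,v))$ form a Poisson process with intensity $Q_x(dv)\,ds$. Hence a unique minimizer exists almost surely, and its label $v$ has law $Q_x$.

For a compact set $Y\ni0$ put $w(v)=\max_{y\in Y}|\langle y,v\rangle|/D$. Replacing $x$ by $x+y$ multiplies $f(x,v')/f(x,v)$ by $e^{\langle y,v'-v\rangle/D}$. Thus $(v,s)$ wins on all of $x+Y$ if every other point has $s'>se^{w(v'-v)}$. At most one point has this property. By the Mecke formula and Jensen's inequality, one exists with probability
$$\mathbb E_v\int_0^\infty\exp\big(-s\,\mathbb E_{v'}e^{w(v'-v)}\big)\,ds\ \ge\ \frac1{\mathbb E\,e^{w(v'-v)}},$$
where $v,v'\sim Q_x$ are independent.

The vector $(v'-v)/D$ has the law of $2\Gamma(k,N)Z/\sqrt k$ with $Z\sim\gamma$. Gaussian concentration gives $\mathbb Ee^{u|Z|}\le e^{u\sqrt k+u^2/2}$ for $u\ge0$. Also $e^{-u-u^2/2}\ge1-u$. Taking $Y=B(0,\delta/2)$ proves (a). Taking $Y=\{0,-\delta e_1\}$ and using the one-dimensional bound proves (b).

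For (c), let $X\sim\gamma$ be independent of the process, and let $v$ be its label. Then $X=v+\sqrt D\,Z$ with independent $v\sim Q$ and $Z\sim\gamma$. The vectors $X+Z$ and $X-Z$ are independent, so
$$\log f(X,v)=\log N+\tfrac12(|X|^2-|Z|^2)=\log N+\sqrt{1-D}\,\langle U,V\rangle$$
with independent $U,V\sim\gamma$. By Markov's inequality,
$$\mathbb P\{\log f(X,v)\le h+y\}\le e^{-\lambda y}\big(1-\lambda^2(1-D)\big)^{-k/2}\le e^{-\lambda y+\lambda^2k(1-D)}.$$
Every label $v$ satisfies $\gamma\{f(\cdot,v)>e^{h+y}\}\le e^{-h-y}$, and at most $e^h$ cells have mass greater than $e^{-h}$. So the rest of these cells has total mass at most $e^{-y}$. ∎

**Lemma 2.** *Let $N\ge2$ be an integer and $\alpha\in[\alpha_0,1)$. If*
$$0<\delta\le\frac{\log(1/\alpha)}{(1+Cm^{-1/3})\,\Gamma(k,N)},$$
*then $\mathbb R^k$ contains $N$ compact $\delta$-separated sets, each of Gaussian mass $\alpha/N$.*

*Proof.* Write $\Gamma=\Gamma(k,N)$ and $t=\delta\Gamma\le\log(1/\alpha_0)$. Put $h=\log(N/\alpha_0)$ and $n=\min\{k,h\}\ge m$.

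For a Borel set $E$, let $E^\circ=\{x:\operatorname{dist}(x,E^c)\ge\delta/2\}$ and $s(E)=\sup_b\gamma(E\cap\{b\le x_1\le b+\delta\})$. With $g=\gamma\mathbf 1_E$, the mass of such a slab is the integral of $g(x)-g(x-\delta e_1)$ over $\{x_1\le b+\delta\}$. Therefore
$$s(E)\le\gamma\{x\in E:x-\delta e_1\notin E\}+\int_E\big(\gamma(x)-\gamma(x-\delta e_1)\big)_+dx.\tag{2}$$
Summed over a partition, the last term is at most $\delta\le t/\sqrt m$.

We construct a partition into pieces of mass at most $e^{-h}$ such that
$$\sum_E\big(\gamma(E^\circ)-s(E)\big)\ge e^{-t}-C_1m^{-1/3}t.\tag{3}$$

*Case $n<64$.* Let $k'=\min\{k,64\}$. Divide each of the first $k'$ axes into $\lceil e^{h/k'}\rceil$ intervals of equal mass. This uses at most $CN^{1/k}\le C\Gamma$ hyperplanes. By (2), the sum in (3) is at least $1-Ct$, which suffices because $m<64$.

*Case $n\ge64$.* For $l\ge1$ take independent partitions $\Pi_l$ from Lemma 1 with parameters $N_l=\exp(h+ln^{2/3})$. Call a cell *heavy* if its mass exceeds $e^{-h}$. Let $\beta_l$ be the expected heavy mass of $\Pi_l$, and put $\Gamma_l=\Gamma(k,N_l)$.

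We have $k(1-N_l^{-2/k})\le\min\{k,2\log N_l\}\le2n+2ln^{2/3}$. Lemma 1(c) with $\lambda=n^{-1/2}$, together with (1), gives
$$\beta_l\le9\exp(-l\,n^{1/6}/4),\qquad \Gamma_l\le(1+C/m)\,\Gamma\exp\big(\tfrac32\,l\,n^{-1/3}\big).$$
Since $\frac32n^{-1/3}\le\frac3{16}n^{1/6}$, it follows that
$$\Gamma_1\le(1+Cm^{-1/3})\Gamma,\qquad R:=\sum_{l\ge2}\beta_{l-1}\Gamma_l\le Cm^{-1/3}\Gamma.$$

Define the piece of $x$ by intersecting its cells in $\Pi_1,\Pi_2,\dots$, up to and including the first cell that is not heavy. For $l\ge2$, the set of points that reach stage $l$ is independent of $\Pi_l$ and has expected mass at most $\beta_{l-1}$. In particular, almost every point stops. Lemma 1(a,b) and (2) yield
$$\mathbb E\sum_E\gamma(E^\circ)\ge e^{-\delta\Gamma_1-\delta^2\Gamma_1^2/(2k)}-\delta R,\qquad 
\mathbb E\sum_Es(E)\le\frac{2\delta(\Gamma_1+R)}{\sqrt k}+\delta.$$
As $t\le C$ and $k\ge m$, inequality (3) holds in expectation, and hence for some realization.

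*Balancing the masses.* We have $e^{-t}-\alpha\ge\alpha_0(\log(1/\alpha)-t)$. If the constant in the statement exceeds $C_1/\alpha_0$, the sum in (3) therefore exceeds $\alpha$. This remains true after keeping finitely many pieces and intersecting the sets $E^\circ$ with a large closed ball. These sets are $\delta$-separated.

Sweep through them one after another, each in the direction of increasing $x_1$. Whenever mass $\alpha/N$ has been collected, close the current set and discard the next open slab of width $\delta$ in the current piece. A piece has mass at most $\alpha/N$, so this happens at most once per piece. The discarded mass is at most $\sum s(E)$, and hence $N$ sets are completed. ∎

**Theorem 1.** *Let $\phi$ be a bounded, continuous, nonconstant activation. Let $k\ge1$, $\epsilon>0$ and $\alpha\in[\alpha_0,1)$. Suppose that $N=K/M\ge2$, and put*
$$\Lambda=(1+Cm^{-1/3})\,\frac{\Delta_+\,\Gamma(k,N)}{\log(1/\alpha)}.$$
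*There are a mixture $\nu$ of $M$ Gaussians with covariance $\mathbb I_k$, disjoint compact sets $S_1,\dots,S_K$, and a network $G$ with one hidden layer and activation $\phi$ that satisfy (H), (M) and (L).*

*For $M=K$ the same holds with any $\Lambda>0$, and the $S_i$ can be taken to be annuli. In both cases, if $\phi\in C^1$, then $G$ can be chosen $(\Lambda+\epsilon)$-Lipschitz on the ball in (L).*

*Proof.* Choose points $a_i\in\mathcal X_i$ attaining $\Delta_+$. The open $\epsilon/4$-neighborhood of $\mathcal X_i$ is connected, so it contains a polygonal path from $a_i$ through a finite $\epsilon/4$-net of $\mathcal X_i$. We obtain $1$-Lipschitz paths $\omega_i:[0,\ell]\to\mathbb R^p$, with a common $\ell$, such that $\omega_i(0)=a_i$ and $d_H(\omega_i([0,\ell]),\mathcal X_i)\le\epsilon/4$.

Split the modes into $M$ groups of sizes $K_j\in\{\lfloor N\rfloor,\lceil N\rceil\}$, and put $\delta=\Delta_+/\Lambda$. By (1), Lemma 2 applies to each $K_j$ if $C$ is large enough. For the modes $i$ of group $j$ it gives compact $\delta$-separated sets $T_i$ of mass $\alpha/K_j$. Define
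$$\nu=\sum_j\frac{K_j}K\,\mathcal N(v_j,\mathbb I_k),\qquad S_i=(v_j+T_i)\cup S_i'.$$
Here $S_i'$ is a compact annulus containing a segment of length $2\ell/\Lambda$ parallel to $e_1$. Then (M) holds. Set
$$F=a_i\ \text{ on }v_j+T_i,\qquad F(z)=\omega_i\big(\operatorname{dist}(\Lambda z_1,2\ell\mathbb Z)\big)\ \text{ on }S_i'.$$

The map $F$ is $\Lambda$-Lipschitz on each annulus. It is also $\Lambda$-Lipschitz on each group, because $|a_i-a_{i'}|\le\Lambda\delta$. Its range is bounded independently of where the groups and annuli are placed. Placing them far enough apart thus makes $F$ $\Lambda$-Lipschitz on $\bigcup S_i$. Kirszbraun's theorem extends it to $\mathbb R^k$ with the same constant, and $F(S_i)=\omega_i([0,\ell])$.

Networks with one hidden layer and activation $\phi$ are uniformly dense in the continuous functions on any closed ball (Hornik 1991). Approximating $F$ within $\epsilon/4$ gives (H) and (L). If $\phi\in C^1$, the density also holds in the $C^1$ norm (Hornik 1991). Applying it to a slight mollification of $F$ gives the Lipschitz statement.

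For $M=K$, use the annuli alone, each centered at the mean of a cluster of weight $1/K$. A small inner radius and a large outer radius ensure (M). ∎

The case $M=K$, $k=d+1$ contains the theorem of Pandeva and Schubert. The substance of Theorem 1 is the case of fewer clusters.

Property (H) concerns supports, and the generator above sends much of the mass near the points $a_i$. The mass can also be spread over each manifold with the same dependence on $k$, $N$ and $\alpha$. Let $d_{BL}$ be the distance between probability measures defined by $1$-Lipschitz test functions with values in $[0,1]$.

**Corollary 1.** *Let $N\ge2$, and let $\mu_i$ be probability measures on $\mathcal X_i$. There is an $\ell$, depending only on $\epsilon$ and the pairs $(\mathcal X_i,\mu_i)$, such that Theorem 1 holds with $\Delta_++6\ell$ in place of $\Delta_+$, and in addition*
$$d_{BL}\Big(G_\#\nu,\ \frac1K\sum_i\mu_i\Big)\le\epsilon+C(1-\alpha).$$

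*Proof.* Let $\omega_i$ pause at the points of a fine net, so that it maps the uniform law on $[0,\ell]$ to a law $\tilde\mu_i$ within $\epsilon/4$ of $\mu_i$. Keep $\delta$ and $T_i$, so that now $\Lambda\delta=\Delta_++6\ell$. Replace $T_i$ by its closed $3\ell/\Lambda$-neighborhood. There, before translating by $v_j$, put
$$F(x)=\omega_i\big(\min\{3\ell-\Lambda\operatorname{dist}(x,T_i),\ \operatorname{dist}(\Lambda x_1,2\ell\mathbb Z)\}\big).$$
For $x,x'$ near different sets $T_i,T_{i'}$ of one group,
$$|F(x)-F(x')|\le\Lambda\big(\delta-\operatorname{dist}(x,T_i)-\operatorname{dist}(x',T_{i'})\big)\le\Lambda|x-x'|.$$
So the preceding proof applies.

Given $X\sim\gamma$, resample its first coordinate uniformly within its interval of the grid $(2\ell/\Lambda)\mathbb Z$, and call the result $X'$. This changes the law by at most $C\ell/\Lambda\le C\delta\le C(1-\alpha)$ in total variation. Conditionally on $X\in T_i$, the point $F(X')$ has law exactly $\tilde\mu_i$. These events have equal probabilities, which sum to $\alpha$ in each group. Averaging over the groups and replacing $F$ by $G$ proves the bound. ∎

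### 4.2 Optimality of the Lipschitz Constant

For a set $A$ of locally finite perimeter put $\operatorname{Per}(A)=\int\gamma\,d|D\mathbf 1_A|$. The *perimeter* of a finite partition $(A_i)$ is $\frac12\sum_i\operatorname{Per}(A_i)$. Let $P(k,N)$ be the infimum of the perimeter over finite partitions of $\mathbb R^k$ whose cells have mass at most $1/N$. We use standard facts on functions of bounded variation from Ambrosio, Fusco, and Pallara (2000).

The first step turns separated sets into a partition without losing a constant factor.

**Lemma 3.** *Let $T_1,\dots,T_q$ be compact and $\delta$-separated, with total Gaussian mass $\alpha>0$. There is a partition with masses $\gamma(T_i)/\alpha$ and perimeter at most $\log(1/\alpha)/\delta$.*

*Proof.* By Brenier's theorem there is a convex $u$ whose gradient maps $\gamma$ to $\gamma$ conditioned on $\bigcup T_i$. This gradient is bounded. Let $H$ be the Alexandrov Hessian of $u$. The distributional Laplacian of $u$ is a nonnegative measure $\operatorname{tr}H\,dx+\varsigma$, with $\varsigma\ge0$ singular.

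The Monge–Ampère equation $\gamma(x)=\alpha^{-1}\gamma(\nabla u(x))\det H(x)$ holds almost everywhere (McCann 1997). Since $\log\det H\le\operatorname{tr}H-k$,
$$\log\frac1\alpha=\frac{|\nabla u|^2-|x|^2}2-\log\det H\ \ge\ \langle x,\nabla u\rangle-|x|^2+k-\operatorname{tr}H.$$
Integration by parts gives $\int\langle x,\nabla u\rangle\,d\gamma=\int\operatorname{tr}H\,d\gamma+\int\gamma\,d\varsigma$, with all terms finite. As $\int|x|^2d\gamma=k$, we obtain
$$\int\gamma\,d\varsigma\le\log(1/\alpha).\tag{4}$$

The sets $A_i=(\nabla u)^{-1}(T_i)$ form a partition with the required masses. Put $\chi_i=(1-2\operatorname{dist}(\cdot,T_i)/\delta)_+$. At most one $\chi_i$ is positive at any point, and $\chi_i\circ\nabla u=\mathbf 1_{A_i}$ almost everywhere. A mollification $u_r$ of $u$ is convex, so almost everywhere
$$\sum_i|\nabla(\chi_i\circ\nabla u_r)|\le\frac2\delta\|\nabla^2u_r\|_{\rm op}\le\frac2\delta\operatorname{tr}\nabla^2u_r.$$
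Let $r\to0$. By lower semicontinuity of the variation, each $A_i$ has locally finite perimeter, and
$$\sum_i|D\mathbf 1_{A_i}|\le\frac2\delta(\operatorname{tr}H\,dx+\varsigma)$$
as measures. The left side is singular with respect to Lebesgue measure, so it is at most $2\varsigma/\delta$. Now apply (4). ∎

We next use the theorem of Milman and Neeman (2022): for $2\le q\le n+1$, among partitions of $\mathbb R^n$ into $q$ cells of prescribed positive Gaussian masses, the least perimeter is attained by the Voronoi cells of $q$ equidistant points.

**Lemma 4.** *In any dimension, suppose that the cells of mass at most $e^{-h}$ in a finite partition have total mass $w$. Then its perimeter is at least $(w-o(1))\sqrt h$ as $h\to\infty$, where the error depends only on $h$.*

*Proof.* Let $p_1,\dots,p_q$ be the positive masses. We may assume $q\ge2$. Adding dummy coordinates does not change the perimeter. It is therefore at least the perimeter $P_*$ of a partition
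$$\Omega_i=\{x\in\mathbb R^q:x_i+\lambda_i=\max_j(x_j+\lambda_j)\}$$
with the same masses. The interface normals are $(e_j-e_i)/\sqrt2$, so the divergence theorem gives $\sum_i\int_{\Omega_i}x_i\,d\gamma=\sqrt2P_*$.

Let $Z$ be standard Gaussian in $\mathbb R^q$, and let $\iota$ be any random index with law $(p_i)$. Taking expectations in $Z_\iota+\lambda_\iota\le\max_j(Z_j+\lambda_j)$ gives
$$\mathbb EZ_\iota\le\sqrt2P_*.$$

Choose $a=(1-o(1))\sqrt{2h}$ with $\mathbb P(Z_1>a)=he^{-h}$. For the indices with $p_i\le e^{-h}$ put $W_i=p_i\mathbf 1\{Z_i>a\}e^h/h$. Their sum $W$ has mean $w$ and variance at most $1/h$.

Given $Z$, select $\iota=i$ with probability $W_i/\max\{1,W\}$. Index $i$ is selected with total probability at most $p_i$. Some index is selected with probability $\mathbb E\min\{1,W\}\ge w-h^{-1/2}$. If none is selected, draw $\iota$ from the residual masses using independent randomness. Then $\iota$ has law $(p_i)$, and
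$$\mathbb EZ_\iota\ge a(w-h^{-1/2})-\mathbb E|Z_1|.$$
This proves the lemma. ∎

Lemma 4 does not see the dimension. To detect it, we apply the lemma inside small Gaussian windows.

**Lemma 5.** *For all $k\ge1$ and $N\ge3/2$ we have $P(k,N)\ge c\,\Gamma(k,N)$. Moreover, $P(k,N)\ge(1-o(1))\,\Gamma(k,N)$ as $m\to\infty$.*

*Proof.* Fix an admissible partition $(A_i)$ of perimeter $P$, and write $\Gamma=\Gamma(k,N)$.

*The bound with a constant.* Gaussian isoperimetry gives $\operatorname{Per}(A)\ge c\,\gamma(A)\sqrt{\log(1/\gamma(A))}$ when $\gamma(A)\le2/3$. Hence $P\ge c\sqrt{\log N}$, which suffices when $N^{1/k}$ is bounded.

For large $N^{1/k}$, let $A_i'=A_i\cap\{|x|^2\le4k\}$. These sets have total mass at least $3/4$, and each has volume at most $(2\pi e^4)^{k/2}/N$. The Sobolev and Hölder inequalities give
$$\operatorname{Per}(A_i)+\int_{A_i}|x|\,d\gamma\ \ge\ 2\sqrt k\,\|\gamma\mathbf 1_{A_i}\|_{L^{k/(k-1)}(dx)}\ \ge\ c\sqrt k\,N^{1/k}\gamma(A_i').$$
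Summing yields $2P\ge\sqrt k\,(cN^{1/k}-1)$, as required.

*The sharp bound.* Fix $\theta\in(0,1)$ and put $b=N^{2/k}-1$. If $b\le\theta$, then $\log N\ge\Gamma^2/(1+\theta)$, and Lemma 4 gives $P\ge(1-o(1))\Gamma/\sqrt{1+\theta}$.

Suppose that $b>\theta$. Put
$$\sigma^2=\frac\theta{1+b},\qquad\tau^2=\frac{\sigma^2}{1+\sigma^2},\qquad h=\frac k2\log(1+\tau^2b)=\frac k2\log\frac{1+\theta}{1+\sigma^2}.$$
Then $\theta^2/4\le\tau^2b\le\theta$, and hence
$$h\ge\frac{\tau^2\Gamma^2}{1+\theta}\ge\frac{k\theta^2}{16}.\tag{5}$$
Let $X,Z\sim\gamma$ be independent and $Y=X+\sigma Z$. Let $\iota$ be the index of the cell containing $X$, and put $p_i(Y)=\mathbb P(X\in A_i\mid Y)$. We claim that
$$\mathbb P\{p_\iota(Y)\le e^{-(1-\theta)h}\}\to1\quad\text{as }k\to\infty,\tag{6}$$
uniformly in $N$ and in the partition.

Put $\zeta=\theta^3/48$, $T=\{x:||x|^2-k|\le k^{2/3}\}$ and $B_i=A_i\cap T$. On $T$, the density $\gamma$ is within a factor $e^{k^{2/3}/2}$ of $(2\pi e)^{-k/2}$. Let $\tilde p_i(Y)=\mathbb P(X\in B_i\mid Y)$, and let $q_i$ be the convolution of $\mathbf 1_{B_i}$ with the density of $\sigma Z$. We show that, with probability tending to one,

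1. $X$ and $Y/\sqrt{1+\sigma^2}$ lie in $T$;
2. $p_\iota(Y)\le e^{\zeta k}\tilde p_\iota(Y)$;
3. $q_\iota(Y)\le\lambda:=(1+\theta)^{-k/2}e^{\zeta k}$.

The first statement follows from Chebyshev's inequality. Given $Y$, the probability that $X\in T$ and the second fails is $\sum_i\tilde p_i\mathbf 1\{\tilde p_i<e^{-\zeta k}p_i\}\le e^{-\zeta k}$.

For the third, consider a set $B_i$ of positive volume, and let $R$ be the radius of a ball of that volume. Since $\gamma(B_i)\le1/N$, we have $R^2\le(1+o(1))k/(1+b)$. Thus $k\sigma^2/R^2\ge\theta-o(1)$. The set $\{q_i>\lambda\}$ has volume at most $\operatorname{vol}(B_i)/\lambda$.

Let $U_i$ be uniform on $B_i$ and $U$ uniform on the unit ball, both independent of $Z$. The Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) allows us to replace $B_i$ and $\{q_i>\lambda\}$ by centered balls of the same volumes. This gives
$$\mathbb P\{q_i(U_i+\sigma Z)>\lambda\}\le\mathbb P\{|U+\sigma Z/R|^2\le(1+\theta)e^{-2\zeta}\}.\tag{7}$$
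Fix $\xi>0$ with $(1-\xi)^3>e^{-2\zeta}$. Outside an event of probability exponentially small in $k$, we have $|U|\ge1-\xi$, $|Z|\ge(1-\xi)\sqrt k$ and $|\langle U,Z\rangle|\le\xi|U||Z|$. In that case
$$|U+\sigma Z/R|^2\ge(1-\xi)^3(1+\theta-o(1)).$$
So (7) is exponentially small in $k$, at a rate depending only on $\theta$. Replacing $U_i$ by $X$ conditioned on $B_i$ costs a factor of at most $e^{k^{2/3}}$. Averaging over $i$ proves the third statement.

When all three statements hold and $k$ is large, Bayes' formula and (5) give
$$p_\iota(Y)\le e^{\zeta k}\,e^{k^{2/3}}(1+\sigma^2)^{k/2}\lambda\le e^{-h+3\zeta k}\le e^{-(1-\theta)h}.$$
This proves (6).

Given $Y$, the law of $X$ is Gaussian with covariance $\tau^2\mathbb I_k$, and these conditional densities average to $\gamma$. By Fubini's theorem, $P$ is the average of the perimeters weighted by them. Each such perimeter is $1/\tau$ times the standard Gaussian perimeter of a rescaled partition with masses $p_i(Y)$. By (6), the cells with $p_i(Y)\le e^{-(1-\theta)h}$ have expected total conditional mass $1-o(1)$. Lemma 4 and (5) now yield
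$$P\ge(1-o(1))\frac{\sqrt{(1-\theta)h}}\tau\ge(1-o(1))\sqrt{\frac{1-\theta}{1+\theta}}\;\Gamma.$$
Finally let $\theta\to0$. ∎

**Theorem 2.** *Let $N=K/M\ge2$, $\alpha\in(0,1)$ and $\epsilon<\Delta_-/3$. Suppose that a mixture $\nu$, sets $S_i$ and an arbitrary map $G$ satisfy (H), (M) and (L). Then*
$$\Lambda\ \ge\ \kappa(m)\,\frac{(\Delta_--3\epsilon)\,\Gamma(k,N)}{\log(1/\alpha)},$$
*where $\kappa$ is a universal function with $\kappa\ge c$ and $\kappa(m)\to1$ as $m\to\infty$.*

*Proof.* By (H) and (L), $\Lambda>0$ and the $S_i$ are $\delta$-separated with $\delta=(\Delta_--3\epsilon)/\Lambda$. Intersect them with closed half-spaces so that $\nu(S_i)=\alpha/K$.

Write $\nu=\sum_jw_j\nu_j$. Put $\alpha_j=\nu_j(\bigcup S_i)$ and $w_j'=w_j\alpha_j/\alpha$, and omit the indices with $w_j'=0$. Then
$$\sum_jw_j'=1,\qquad\sum_j\frac{w_j'}{\alpha_j}\le\frac1\alpha,\qquad\frac{\nu_j(S_i)}{\alpha_j}\le\frac1{Kw_j'}.$$
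Each $\nu_j$ is the image of $\gamma$ under an invertible $1$-Lipschitz affine map. The preimages of the $S_i$ are thus compact and $\delta$-separated, and Lemma 3 gives $\log(1/\alpha_j)\ge\delta P(k,Kw_j')$.

For $\xi\in(0,1)$, the weights $w_j'\ge\xi/M$ sum to at least $1-\xi$. By Jensen's inequality,
$$\log\frac1\alpha\ge\sum_jw_j'\log\frac1{\alpha_j}\ge(1-\xi)\,\delta\,P(k,\xi N).$$
With $\xi=3/4$, Lemma 5 and (1) bound the right side below by $c\,\delta\,\Gamma(k,N)$. For fixed $\xi$ and $m\to\infty$, they bound it below by $(1-\xi-o(1))\,\delta\,\Gamma(k,N)$. Let $\xi\to0$. ∎

Lemmas 2 and 3 together produce a partition into $N$ cells of equal mass with perimeter at most $(1+Cm^{-1/3})\Gamma(k,N)$. With Lemma 5, this gives the following statement beyond the range $N\le k+1$ of the multi-bubble theorem.

**Corollary 2.** *As $k,N\to\infty$ at any relative speed, the least Gaussian perimeter of a partition of $\mathbb R^k$ into $N$ cells of equal mass is $(1+o(1))\sqrt{\frac k2(N^{2/k}-1)}$.*

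### 4.3 Choice of the Clusters

Suppose that $\Delta_-=\Delta_+=\Delta$. This holds, for example, if $p\ge K+d$ and each $d$-manifold $\mathcal X_i$ contains $e_i$ and lies in $\{x_i\ge1,\ x_j=0\text{ for all other }j\le K\}$. As $\epsilon\to0$, Theorems 1 and 2 then agree up to a constant factor for all $k$ and all $K\ge2M$. As $m\to\infty$, the optimal $\Lambda$ satisfies
$$\alpha=\exp\Big(-(1+o(1))\,\frac\Delta\Lambda\,\Gamma(k,K/M)\Big),$$
uniformly for $\alpha\in[\alpha_0,1)$.

If $k\gg\log(K/M)$, then $\Gamma\sim\sqrt{\log(K/M)}$. For $M=1$, this exponent exceeds the one given by Gaussian isoperimetry by the factor $\sqrt2$. It is attained without the $K-1$ latent dimensions that a simplex partition needs.

If $k\ll\log(K/M)$, then $\Gamma\sim\sqrt{k/2}\,(K/M)^{1/k}$. In this regime, $M$ clusters reduce the necessary Lipschitz constant by the factor $M^{1/k}$.

## 5 Conclusions

We extended the multi-modal universal approximation theorem to every latent dimension and to mixtures with far fewer clusters than modes, with guarantees on the mass of every mode and on the Lipschitz constant. For equidistant modes the Lipschitz bound is optimal, asymptotically including its constant.

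For general data the two bounds differ by the further factor $\Delta_+/\Delta_-$. We have not determined the optimal order for $K/2<M<K$ or for $\alpha\to0$. Like the original theorem, ours gives no bound on the number of neurons.
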